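# Semi-complete Template-based Synthesis from a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goharshady, Hitarth, Mohammadi and Motwani reduce template-based synthesis of polynomial programs to quadratic programming. Their main theorem states that the reduction is semi-complete when variables are bounded and invariants are strongly positive. The proof covers nine cases and rests on Farkas' Lemma, Handelman's Theorem, Putinar's Positivstellensatz, the Real Nullstellensatz and a new unsatisfiability criterion.

We give a proof with one case. Their algorithm rewrites the verification conditions as equivalent entailments. We choose this rewriting, using unbounded auxiliary variables, so that each entailment says that one polynomial has no real zero. The other steps are unchanged. Such a polynomial divides one plus a sum of squares, which we prove from Sturm's theorem and basic field theory. Neither boundedness nor strong positivity is needed. The choice of rewriting matters: for the direct one illustrated by the authors, the theorem is false. We also give an elementary proof for the direct rewriting, under their two hypotheses, when the premises of each entailment are all affine or all non-strict.

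## 1 Introduction

***Template-based Synthesis.*** A sketch is a program with holes, annotated with a specification and loop invariants. In the setting of Goharshady et al. [7], variables are real, expressions are polynomials, and each hole is a polynomial with unknown coefficients. The task is to find coefficients that make the annotations inductive. Their algorithm expresses this by polynomial entailments and searches for algebraic identities that certify them.

***Completeness.*** The search is limited by a degree bound $d$. The main theorem of [7], Theorem 3.16, states that a solvable sketch is solved for some $d$, provided that the variables are bounded and the invariants and post-condition are strongly positive. This property is called *semi-completeness*. All our references to [7] concern the arXiv version.

**Example 1.1.** Consider the following sketch, with $|x|\le 2$ and an unknown constant $t$.

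```
@pre: 1 > 0;
if (x^2 * (1 - x) >= 0) { x = t; } else { skip; }
@post: 2x - 1 > 0;
```

The else branch is taken exactly when $x>1$. So $t=1$ is a solution, and every run then ends with $2x-1\ge1$. Both hypotheses of the theorem hold. Yet if the conditions are translated directly, as in the examples of [7], the algorithm fails for every $d$ (Example 3.1). Any correct proof must therefore use a different translation or add a restriction.

***Our Contributions.***

- *A one-case proof.* We fix a translation, with unbounded auxiliary variables, for which the algorithm is sound and semi-complete on all sketches (Theorem 3.6). The proof consists of two short lemmas and one identity. It cites no Stellensatz and uses no quantifier elimination.
- *The direct translation.* Under the two hypotheses of [7], the algorithm is semi-complete without any change if the premises of each entailment are all affine or all non-strict (Corollary 4.3). This proof is independent of the first and also cites no Stellensatz.

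***Novelty.*** The ingredients are classical. Our contribution is the counterexample and the observation that the whole theorem reduces to one divisibility statement, whose certificate the algorithm already searches for. This removes the case analysis, the compactness and closure arguments, and the need for the unsatisfiability criterion [7, Theorem 3.12].

***Limitations.*** As in [7], we assume an exact solver for the final constraints and give no bound on $d$. Our translation adds variables and raises degrees, so we make no claim about running time.

***Related Works.***

- *Slack variables.* Platzer, Quesel and Rümmer [12] verify real arithmetic by turning inequalities into equations and searching for Real Nullstellensatz witnesses. This is the closest precedent, and our encoding of inequalities is the one they use. See also [11].
- *Other routes to completeness.* Chatterjee et al. [4, Remark 5] note that the Krivine–Stengle Positivstellensatz [8, 14] gives semi-completeness for non-strict invariants. It is also proposed in [6] for mixed strict and non-strict inequalities. That route cites the full Positivstellensatz and changes the certificates to allow products of premises. PolyQEnt [5] states its Handelman and Putinar completeness guarantees for non-strict premises only.
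- *Real algebra.* Theorem 3.5 is a special case of the Real Nullstellensatz. Lemma 3.3 is a standard maximal-ideal argument (see [8, 9]). Lemma 3.4 is a case of the Artin–Lang theorem, and the idea of specializing a Sturm sequence is due to Artin [1] and Lang [10].
- *Elementary Positivstellensätze.* Lemma 4.1 uses the penalty term of Schweighofer [13], the passage from a ball to a larger box as in Averkov [2], and Bernstein's expansion. Averkov obtains his Putinar-type statement from Handelman's theorem, which he derives from Pólya's theorem and Farkas' Lemma. We read both certificates off one identity.

***Organization.*** Section 2 states the problem. Section 3 recalls the algorithm and contains the entire proof of the main theorem. Section 4 treats the direct translation.

## 2 Template-based Synthesis of Polynomial Programs

***Sketches.*** Let $\mathbb V$ be a finite set of program variables, $\mathbb V'$ their primed copies, and $\mathbb T$ a finite set of template variables. An *assertion* is a boolean combination of inequalities $p\ge0$, where $p$ is a polynomial in the program variables with coefficients in $\mathbb R[\mathbb T]$.

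A *sketch polynomial transition system* (SPTS) is a finite directed graph of locations whose edges carry assertions over $\mathbb V\cup\mathbb V'$. A *cutset* contains the initial and final locations and meets every cycle. Each of its locations $\ell$ carries an assertion $\mathbb I(\ell)$ over $\mathbb V$. At the initial and final locations these are the pre- and post-condition.

***Solutions.*** A *basic path* joins two locations of the cutset and has none in its interior. There are finitely many basic paths. A valuation of $\mathbb T$ is a *solution* if, for each basic path $\pi$ from $\ell$ to $\ell'$ with transition relation $\rho_\pi$, the implication
$$\mathbb I(\ell)\wedge\rho_\pi\ \Rightarrow\ \mathbb I(\ell')'$$
holds for all real values of the program variables along $\pi$. The resulting system is then called *inductively valid*. The problem TBSP asks for a solution.

***Standard Constraints.*** Putting these implications in conjunctive normal form gives finitely many *standard constraints*
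$$\kappa:\qquad f_1\bowtie_1 0\ \wedge\dots\wedge\ f_r\bowtie_r 0\ \Rightarrow\ f\bowtie 0 ,\tag{1}$$
where each relation is $\ge$ or $>$. We call this the *direct translation*, keeping pre-conditions and guards among the premises. We write $x=(x_1,\dots,x_n)$ for the universally quantified variables and $\Phi$ for the premises. For fixed template values, $\mathrm{SAT}(\Phi)\subseteq\mathbb R^n$ is the set where $\Phi$ holds. The system $\overline\Phi$ is $\Phi$ with every $>$ relaxed to $\ge$.

***The Two Hypotheses.*** The proof in [7] uses its hypotheses in the following form.

- **(B)** *Boundedness.* For some $M>0$, the premises of each constraint include $M\pm x_j\ge0$ for all $j$.
- **(S)** *Strong positivity.* Under some solution, each constraint has a conclusion $f>0$ with $\inf_{\mathrm{SAT}(\Phi)}f>0$, where $\inf\emptyset=\infty$.

The proof in Section 3 uses neither. If bounds are present, it treats them like any other premises.

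## 3 The Algorithm for TBSP and its Completeness

### 3.1 An Overview of the Algorithm

The algorithm of [7] takes a sketch and a degree bound $d$.

***Step 1.*** Replace the holes by templates and build the SPTS.

***Step 2.*** Rewrite the verification conditions as an equivalent system of standard constraints.

***Step 3.*** Replace each constraint by a disjunction of three polynomial identities with unknown coefficients. All scalars $y_i$ below are non-negative.

- **(i)** *All polynomials are affine.* The combination $y_0+\sum y_if_i$ must equal $f$, or $-1$, or $0$. In the last case, and in the first if the conclusion is strict, either $y_0$ or the coefficient of a strict premise must be positive.
- **(ii)** *The premises are affine and $f$ is not.* Either $f-y_0$ is a non-negative combination of products of the $f_i$ of degree at most $d$, or one of the last two cases of (i) holds.
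- **(iii)** *Some premise is not affine.* One of the following holds:
$$f=y_0+h_0+\textstyle\sum_i h_if_i,\tag{2}$$
$$-1=y_0+h_0+\textstyle\sum_i h_if_i,\tag{3}$$
$$w_j^{4\alpha}=\textstyle\sum_i h_i\cdot(f_i-w_i^2)-h_0\quad\text{for some strict premise } f_j>0.\tag{4}$$

In (2) and (3), the $h_i$ range over sums of squares of degree at most $d$. In (4), the $w_i$ are new variables, $\alpha=\lfloor d/4\rfloor$, and only $h_0$ must be a sum of squares. In (2) and in the first case of (ii), a strict conclusion requires $y_0>0$.

Comparing coefficients, and naming intermediate products, turns the identities into quadratic constraints.

***Step 4.*** Solve these constraints and return the values of $\mathbb T$.

**Example 3.1.** The direct translation of the else branch in Example 1.1 is
$$1>0\ \wedge\ 2\pm x\ge0\ \wedge\ x^2(x-1)>0\ \Rightarrow\ 2x-1>0.$$
At $x=0$ all premise polynomials are non-negative and $2x-1=-1$, so (2) is impossible. Identities (3) and (4) would refute the premises, which hold at $x=2$. Hence Step 4 fails for every $d$.

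The cause is that $\mathrm{SAT}(\overline\Phi)=\{0\}\cup[1,2]$ is larger than the closure of $\mathrm{SAT}(\Phi)=(1,2]$. With the extra premise $4-x^2\ge0$, the same example refutes [7, Corollary 3.10].

### 3.2 Mathematical Toolkit

Let $\Sigma$ be the set of sums of squares in $\mathbb R[X]=\mathbb R[X_1,\dots,X_n]$, including $0$, and let $S=1+\Sigma$. The set $S$ is closed under multiplication and under adding elements of $\Sigma$. Besides the primitive element theorem, we use only the following textbook facts.

**Fact 3.2** ([3, Chapter 1]).

1. (Artin–Schreier) A field in which $-1$ is not a sum of squares is contained in a real closed field.
2. A real closed field $L$ is ordered, and polynomials over $L$ have the intermediate value property.
3. (Sturm) For a non-constant squarefree $p\in L[Y]$, set $p_0=p$ and $p_1=p'$. Define $p_{j-1}=u_jp_j-p_{j+1}$ by Euclidean division, until a non-zero constant is reached. The number of roots of $p$ in $L$ is determined by the degrees of the $p_j$ and the signs of their leading coefficients.

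**Lemma 3.3.** *If $P\in\mathbb R[X]$ divides no element of $S$, then $P$ has a zero in $L^n$ for some real closed field $L\supseteq\mathbb R$.*

*Proof.* Choose an ideal $J\ni P$ that is maximal among the ideals disjoint from $S$. By maximality, every $b\notin J$ satisfies
$$cb\equiv s \pmod J\quad\text{for some } c\in\mathbb R[X],\ s\in S.$$
Multiplying two such congruences shows that $J$ is prime. Let $K$ be the fraction field of $\mathbb R[X]/J$.

Suppose $-1$ is a sum of squares in $K$. Clearing denominators gives $b^2+\sigma\in J$ with $b\notin J$ and $\sigma\in\Sigma$. Multiplying by $c^2$ gives $s^2+c^2\sigma\in J\cap S$, a contradiction. So $K$ lies in a real closed field, and the image of $X$ there is a zero of $P$. ∎

**Lemma 3.4.** *If $P\in\mathbb R[X]$ has a zero in $L^n$, where $L\supseteq\mathbb R$ is real closed, then $P$ has a zero in $\mathbb R^n$.*

*Proof.* Choose a zero $a\in L^n$ for which the transcendence degree $m$ of $\mathbb R(a)$ over $\mathbb R$ is least. If $m=0$, then $\mathbb R(a)=\mathbb R$, because $\mathbb C$ cannot be ordered.

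Suppose $m>0$. Choose a transcendence basis $t_1,\dots,t_{m-1},t$ among the coordinates of $a$. Let $k$ be the field of elements of $L$ that are algebraic over $\mathbb R(t_1,\dots,t_{m-1})$. We construct a zero in $k^n$, which contradicts the choice of $m$.

The element $t$ is transcendental over $k$, and $k(a)$ is finite over $k(t)$. So $k(a)=k(t)(y)$ for some $y\in L$, with minimal polynomial $p\in k(t)[Y]$. Write $a_i=q_i(y)$ with $q_i\in k(t)[Y]$. Since $P(a)=0$, there is $g\in k(t)[Y]$ with
$$P(q_1,\dots,q_n)=g\cdot p.\tag{5}$$
Form the polynomials $p_j,u_j\in k(t)[Y]$ of Fact 3.2(3).

Write each non-zero coefficient of $g$, the $q_i$, the $p_j$ and the $u_j$ as a quotient of two polynomials in $t$ over $k$. These numerators and denominators have finitely many roots in $L$, all of which lie in $k$. The roots cut $L$ into open intervals. The interval containing $t$ has its endpoints in $k\cup\{\pm\infty\}$, so it contains some $c\in k$. By the intermediate value property, each of the coefficients is defined at $c$ and has the same sign at $c$ as at $t$.

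Denote the substitution $t\mapsto c$ by a tilde. It preserves (5), the relations $p_1=p_0'$ and $p_{j-1}=u_jp_j-p_{j+1}$, and all degrees and leading signs. Thus the $\tilde p_j$ form the Sturm sequence of $\tilde p$, and $\tilde p$ has as many roots in $L$ as $p$. Since $p(y)=0$, it has a root $z\in L$. This root is algebraic over $k$, so $z\in k$. By (5), the point $(\tilde q_1(z),\dots,\tilde q_n(z))\in k^n$ is a zero of $P$. ∎

The two lemmas together give the following.

**Theorem 3.5.** *A real polynomial with no real zero divides a polynomial $1+\sigma$ with $\sigma\in\Sigma$.*

### 3.3 Details of Step 2 of the Algorithm

Take a constraint $\kappa$ of the form (1). Write the negation of its conclusion as $f_0\bowtie_0 0$, with $f_0=-f$. Then $\kappa$ holds exactly when the system $f_i\bowtie_i0$, for $0\le i\le r$, has no real solution. If one of these inequalities is literally $0>0$, we discard $\kappa$ as trivially true. Otherwise we introduce variables $w_0,\dots,w_r$ and put
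$$P_\kappa=\sum_{i:\ \bowtie_i\text{ is }\ge}(f_i-w_i^2)^2\ +\sum_{i:\ \bowtie_i\text{ is }>}(f_iw_i^2-1)^2 .$$
Step 2 outputs the standard constraint
$$\kappa^*:\qquad -P_\kappa\ge0\ \Rightarrow\ -1>0 .$$
The $w_i$ are universally quantified like program variables, and no bounds are placed on them.

A real number $v$ is non-negative iff $v=w^2$ for some $w$. It is positive iff $vw^2=1$ for some $w$. Hence, for every valuation of $\mathbb T$,
$$\kappa\text{ holds}\iff P_\kappa\text{ has no real zero}\iff\kappa^*\text{ holds}.\tag{6}$$
So the new system is equivalent to the old one, as Step 2 requires. The symbolic polynomial $P_\kappa$ has degree at least $4$, so Step 3 sends $\kappa^*$ to branch (iii).

### 3.4 Soundness and Completeness

**Theorem 3.6 (Soundness and Semi-completeness).** *Run the algorithm on an arbitrary SPTS and cutset, with Step 2 as in Section 3.3.*

1. *Every valuation that it returns is a solution.*
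2. *If the SPTS has a solution, then the algorithm returns one for every sufficiently large $d$.*

*Proof.* The constraint $\kappa^*$ has no strict premise, so (4) does not occur. Both (2) and (3) read
$$-1=y_0+h_0-h_1P_\kappa.\tag{7}$$
At a real zero of $P_\kappa$, the right side of (7) would be non-negative. So (7) implies $\kappa$ by (6), which proves soundness.

Now fix a solution and a constraint $\kappa$, and write $P=P_\kappa$. By (6), $P$ has no real zero. Theorem 3.5 gives a polynomial $h$ with $hP\in S$. Its square also lies in $S$, say $(hP)^2=1+\sigma$. Then
$$-1=1+2\sigma-(2h^2P)\cdot P .$$
This is (7) with $y_0=1$, $h_0=2\sigma$ and $h_1=2h^2P$. Both multipliers are sums of squares, because $P$ is one.

There are finitely many constraints, and they share only the template variables. Once $d$ exceeds the degrees of all the multipliers, the instance in Step 4 is satisfiable. ∎

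In particular, the conclusion of [7, Theorem 3.16] holds under (B) and (S), and it remains true when both are dropped.

## 4 Completeness for the Direct Translation

The certificates of the direct translation can be much smaller, so it is useful to know when they suffice. In the next two statements the template values are fixed.

**Lemma 4.1.** *Suppose $\Phi$ includes $M\pm x_j\ge0$ for all $j$, and $f>0$ on the possibly empty set $\mathrm{SAT}(\overline\Phi)$. Then (2) holds with $y_0>0$ and sums of squares $h_i$. If $\Phi$ is affine, then $f-y_0$ is also a non-negative combination of products of the $f_i$.*

*Proof.* We may assume $n\ge1$ and, after rescaling, $M=1$. Put $R=(n+1)/2$ and $C=[-R,R]^n$. Scale the $f_i$ by positive constants so that $|f_i|\le1$ on $C$.

For $v\in[-1,1]$, the quantity $-v(1-v)^{2N}$ is non-decreasing in $N$. It tends to $0$ if $v\ge0$ and to $+\infty$ if $v<0$. So at each point of $C$, the values of
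$$F_N=f-\textstyle\sum_if_i\,(1-f_i)^{2N}$$
are non-decreasing in $N$ and eventually positive. By compactness, $G=F_N-y_0$ is positive on $C$ for some $N$ and some $y_0>0$.

Write $G$ in the coordinates $u_j=(R+x_j)/(2R)$, which map $C$ onto $[0,1]^n$. For $D\ge e$, the binomial theorem gives
$$u^e=\sum_{k=0}^D\frac{\binom ke}{\binom De}\binom Dk u^k(1-u)^{D-k}.$$
For fixed $e$, we have $\binom ke/\binom De=(k/D)^e+O(1/D)$ uniformly in $k$. Apply this to each monomial of $G$. The coefficient of $\prod_j\binom D{k_j}u_j^{k_j}(1-u_j)^{D-k_j}$ is then within $O(1/D)$ of the value of $G$ at $u=(k_1,\dots,k_n)/D$. For large $D$ all these coefficients are positive, so
$$f=y_0+\sum_if_i\,(1-f_i)^{2N}+\sum_{k}\gamma_k\prod_j(R+x_j)^{k_j}(R-x_j)^{D-k_j},\qquad\gamma_k>0.\tag{8}$$

Suppose $\Phi$ is affine. Then $1-f_i$ and $R\pm x_j$ are affine and non-negative on $[-1,1]^n$. Any such function $c_0+\sum c_lx_l$ has $c_0\ge\sum|c_l|$, so it is a non-negative combination of $1$ and the $1\pm x_l$. Expanding (8) proves the second claim.

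For the first claim, put $b=n-\sum_jx_j^2$. Then
$$2(R\pm x_j)=b+(1\pm x_j)^2+\sum_{l\ne j}x_l^2,\qquad 2b=\sum_j\big((1+x_j)^2(1-x_j)+(1-x_j)^2(1+x_j)\big).$$
The set $\Sigma+\Sigma b$ is closed under sums and products. By the first identity it contains the last sum in (8). Substituting the second identity brings (8) into the form (2). ∎

**Theorem 4.2.** *Suppose $\Phi$ includes $M\pm x_j\ge0$ for all $j$, the conclusion is $f>0$, and $\inf_{\mathrm{SAT}(\Phi)}f>0$.*

1. *In branches (i) and (ii), Step 3 has a certificate for all large $d$.*
2. *In branch (iii), one of (2) and (3) is solvable for large $d$ if and only if $f>0$ on $\mathrm{SAT}(\overline\Phi)$.*

*Proof.* For part 2, Lemma 4.1 gives one direction. The other follows by evaluating (2) or (3) at a point of $\mathrm{SAT}(\overline\Phi)$.

For part 1, recall Fourier–Motzkin elimination. To project out a variable from an affine system, keep the inequalities that omit it. Add each lower bound to each upper bound, scaled so that the variable cancels; the sum is strict if either summand is. Eliminating all variables from an unsatisfiable system thus produces a false constant inequality as a non-negative combination. For unsatisfiable $\Phi$, this gives one of the last two cases of (i).

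Now let $\Phi$ be satisfiable, and choose $0<\varepsilon<\inf_{\mathrm{SAT}(\Phi)}f$. In branch (i), apply the elimination to $\Phi\wedge(\varepsilon-f\ge0)$. We get $\sum y_if_i+y(\varepsilon-f)=c$ for a constant $c\le0$, and $y>0$ because $\Phi$ is satisfiable. Solving for $f$ gives a certificate with $y_0=\varepsilon-c/y>0$.

In branch (ii), join a point of $\mathrm{SAT}(\Phi)$ to any $v\in\mathrm{SAT}(\overline\Phi)$. The segment lies in $\mathrm{SAT}(\Phi)$, except possibly for $v$. Hence $f(v)\ge\varepsilon$, and Lemma 4.1 applies. ∎

**Corollary 4.3.** *Assume (B) and (S). The algorithm remains semi-complete if Step 2 replaces $\kappa$ by $\kappa^*$ only when $\kappa$ has both a non-affine premise and a strict premise. If there is no such constraint, the direct translation is itself semi-complete.*

*Proof.* Fix a solution as in (S). Each constraint left unchanged is in branch (i) or (ii), or has $\Phi=\overline\Phi$, so Theorem 4.2 applies. The others are certified as in the proof of Theorem 3.6. ∎

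***The Unsatisfiability Criterion.*** Theorem 3.5 also describes what (4) can prove. Here we lift the degree restrictions and let $h_0$ be a sum of squares in both $x$ and $w$.

**Proposition 4.4.** *In this reading, (4) is solvable for the index $j$ if and only if $f_j$ vanishes on $\mathrm{SAT}(\overline\Phi)$.*

*Proof.* For necessity, evaluate (4) at a point of $\mathrm{SAT}(\overline\Phi)$ with $w_i=\sqrt{f_i}$. Conversely, if $f_j$ vanishes there, then $P=\sum_i(f_i-w_i^2)^2+(zw_j-1)^2$ has no real zero. Theorem 3.5 gives $hP=1+\sigma$. Substitute $z=1/w_j$ and multiply by $w_j^{4\alpha}$, with $\alpha$ large, to obtain (4). ∎

Theorem 3.12 of [7] asserts that every unsatisfiable $\Phi$ admits (3) or (4). This fails for $\Phi=\{x>0,\ y>0,\ -xy\ge0\}$, even with the bounds $|x|,|y|\le1$, because $\overline\Phi$ holds at $(1,0)$ and at $(0,1)$. The criterion becomes correct, in the reading above, once the product of the strict premise polynomials is added as a further strict premise. That product vanishes on $\mathrm{SAT}(\overline\Phi)$ exactly when $\Phi$ is unsatisfiable.
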